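# OPTIMAL SPEEDUPS FROM LINKAGE LEARNING IN EVOLUTIONARY GRAPH ORDERING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An evolutionary algorithm that orders a directed acyclic graph (DAG) sees only the number of back arcs of each permutation it tries. For $n$ vertices and $m$ arcs, recent work showed that randomised local search (RLS) can need $e^{\Omega(n^{1/3})}$ fitness evaluations, whereas the linkage learning algorithm DSM-RLS needs $O(n^4m)$. We determine both sides of this speedup. The worst-case expected optimisation time of RLS is $2^n$ up to polynomial factors. Learning linkage from a random population takes $O(m)$ evaluations, and $O(m\log(n^2/m)/\log n)$ when $m\ge n$. We prove that these bounds are optimal among all black-box algorithms, for every $n$ and $m$. Finally, we reduce the known bound of $O(n^2m)$ iterations for DSM-based search to $O(n^2\sqrt m)$. This holds on all DAGs for a simplified DSM-RLS, and on multitrees for the original algorithm.

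## 1 INTRODUCTION

Evolutionary algorithms (EAs) for graph ordering problems access the graph only through an objective function. For FEEDBACK ARC SET, this function counts the arcs that a permutation of the vertices directs backwards. On a DAG, the optimal permutations are the topological orderings.

Anonymous (2026) used this case to show that *linkage learning*, the detection of dependencies from objective values, can turn a weakly exponential runtime into a polynomial one. They proved that RLS needs $e^{\Omega(n^{1/3})}$ expected evaluations on a double-star. Their algorithm DSM-RLS learns arcs and moves linked vertices together. It orders every DAG in $O(n^2m)$ expected iterations and $O(n^4m)$ expected evaluations. This leaves a quantitative question: *how slow is plain search, and how fast can any form of learning make it?*

We first show that RLS needs $\Omega(2^n/n^{5/2})$ expected evaluations on the double-star. No DAG is harder by more than a polynomial factor (Theorems 3.1 and 3.2).

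Our main result (Theorem 4.3) replaces $O(n^4m)$ by the optimal number of evaluations, which is of order

$$
q(n,m):=\begin{cases} m & \text{if } m\le n,\\[2pt] \dfrac{m\log(n^2/m)}{\log n} & \text{if } n\le m\le\binom n2 .\end{cases}
$$

Thus the complexity is $\Theta(m)$ for $m\le n^{2-\Omega(1)}$, and $\Theta(n^2/\log n)$ over all DAGs. The upper bound is attained by learning from uniformly random permutations. The lower bound is the harder part. An ordering consists of only $O(n\log n)$ bits, so counting possible outputs cannot establish it. Nevertheless, in the worst case, finding one ordering costs as much as recovering the whole graph when $m\ge n$.

Finally, we return to algorithms that learn while they search. We show that many moves make progress at the same time, which reduces the iteration bound by a factor of $\sqrt m$ (Theorem 5.2). On oriented forests, including the double-star, the unmodified DSM-RLS needs $O(n^2\log n)$ iterations, against the earlier bound of $O(n^3)$.

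**Related Work.** Black-box complexity was introduced by Droste et al. (2006). In our setting, testing every vertex pair with an adjacent swap gives an elementary $O(n^2)$ bound. Better bounds are known for reconstructing undirected graphs from *additive queries*, which return the total edge weight inside a vertex set. Grebinski & Kucherov (2000) obtained $O(n^2/\log n)$ queries and Choi & Kim (2008) obtained $O(m\log(n^2/m)/\log m)$. Our upper bound is the analogue for random permutations, and it follows the sampling method of Erdős & Rényi (1963). Its polynomial-time version is a short reduction to Kim (2012).

The closest lower bound we know is due to Rashtchian et al. (2020). By a reduction from set disjointness, they showed that detecting a negative entry of an $n\times n$ matrix takes $\Omega(n^2/\log n)$ vector-matrix-vector queries. We must also handle acyclicity, an objective that reveals the number of negative entries, and the factor $\log(n^2/m)$. We use the conditional information method of Bar-Yossef et al. (2004). The idea that solving many instances forces a small error on each appears in Molinaro et al. (2013). With directed cut queries, topological sorting takes only $O(n\sqrt{n\log n})$ queries (Bals et al., 2026, who also report a concurrent near-linear bound by Khanna, Putterman and Song). Our lower bound excludes such savings for back arc counts.

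## 2 PRELIMINARIES

Let $G=(V,E)$ be a DAG on $n$ vertices with adjacency matrix $(a_{uv})$, and put $b_{uv}:=a_{uv}-a_{vu}$. We write $u<_\pi v$ if $u$ precedes $v$ in the permutation $\pi$. An arc $(u,v)$ is a *forward arc* if $u<_\pi v$, and a *back arc* otherwise. The fitness $f(\pi)$, which is minimised, is the number of back arcs. Any two permutations satisfy

$$
f(\sigma)-f(\pi)=\sum_{u<_\pi v,\ v<_\sigma u} b_{uv}. \tag{1}
$$

A *black-box algorithm* knows $V$ and evaluates $f$ at adaptively chosen permutations. It may use randomness and unlimited computation. Its *optimisation time* is the number of evaluations up to and including the first optimal one.

A *jump* from $i$ to $j$ removes the vertex at position $i$ and reinserts it at position $j$. RLS starts from a uniformly random permutation. In each iteration it applies a jump with uniformly random $i\ne j$, and it keeps the offspring unless the fitness increases. Let $M(\pi,\sigma)$ be the probability that a random jump turns $\pi$ into $\sigma$. The matrix $M$ is symmetric, since the jump from $j$ to $i$ undoes the jump from $i$ to $j$.

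## 3 PLAIN RLS NEEDS TIME $2^n$ UP TO POLYNOMIAL FACTORS

For even $n\ge4$, the *double-star* $D_n$ has centres $\ell,r$ and two sets $L,R$ of $n/2-1$ leaves each. Its arcs are $(\ell,r)$, all $(v,\ell)$ with $v\in L$, and all $(r,v)$ with $v\in R$.

**Theorem 3.1.** *RLS has expected optimisation time $\Omega(2^n/n^{5/2})$ on $D_n$.*

*Proof Sketch (Full proof in Appendix A).* Consider the plateau on which $(\ell,r)$ is the only back arc. RLS moves symmetrically on it, so a run that starts there uniformly can never concentrate near the exits. Only an exponentially small fraction of the plateau has an exit. □

The base $2$ cannot be increased by choosing another graph.

**Theorem 3.2.** *On every DAG with $n$ vertices and $m\ge1$ arcs, and from every initial permutation, RLS has expected optimisation time $O(mn^42^n\log n)$.*

*Proof Sketch (Full proof in Appendix A).* A back arc can be removed by moving its head and all descendants of the head to the end, one at a time. Every permutation lies on at most $2^n$ of these escape paths. This bounds the largest eigenvalue of RLS restricted to a fitness level. □

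## 4 OPTIMAL LINKAGE LEARNING

We first show that a small random population determines the graph. We then turn this into an algorithm and prove that it is optimal.

### 4.1 LINKAGE LEARNING FROM A RANDOM POPULATION

The *distance* between two DAGs on $V$ is the number of unordered vertex pairs on which they differ. Distant graphs rarely give a random permutation the same fitness. Both lemmas below are proved in Appendix B.

**Lemma 4.1.** *There is a constant $c_0>0$ with the following property. If two DAGs at distance $s\ge1$ have fitness functions $f$ and $f'$, then a uniformly random $\pi$ satisfies $\Pr(f(\pi)=f'(\pi))\le(2s)^{-c_0}$.*

**Lemma 4.2.** *There is a constant $C$ with the following property. Let $G$ be a DAG with $n$ vertices and $m\ge2$ arcs, and draw*

$$\mu(n,m):=\lceil Cm\log(n^2/m)/\log m\rceil$$

*independent uniform permutations. With probability at least $2/3$, no other DAG with $m$ arcs has the same fitness as $G$ on all of them.*

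### 4.2 A SAMPLING-BASED SEARCH ALGORITHM

The algorithm does not need to know $m$, because every arc is a back arc in exactly one of a permutation and its reverse. For very sparse graphs it merges vertices into groups, some of which may be empty. A permutation of the groups is evaluated by listing their members group by group.

**Algorithm 1: Sample-and-Order**

1. Evaluate a permutation and its reverse, and let $m$ be the sum of the two values. If $m\le1$, one of them is optimal.
2. Repeat until an optimum has been evaluated:
   1. If $n\le8m^2$, make each vertex a group. Otherwise assign the vertices independently and uniformly to $8m^2$ groups. Let $n'$ be the number of groups.
   2. Evaluate $\mu(n',m)$ uniformly random permutations of the groups.
   3. Look for a DAG on the groups that has $m$ arcs and reproduces these values.
   4. If one is found, evaluate a topological ordering of it.

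### 4.3 RUNTIME ANALYSIS

**Theorem 4.3.** *Let $2\le m\le\binom n2$, and consider the DAGs with $n$ vertices and at most $m$ arcs.*

*(a) Algorithm 1 has expected optimisation time $O(q(n,m))$ on each of them.*

*(b) A variant with expected polynomial computation time has expected optimisation time $O(m)$ on each of them.*

*(c) Every black-box algorithm has expected optimisation time $\Omega(q(n,m))$ on at least one of them.*

*Proof Sketch (Full proofs in Appendices B and C).* By Lemma 4.2, each round succeeds with constant probability, which gives (a). For (b), two evaluations simulate an additive query.

For (c), we hide about $p^{-1/2}$ reversed arcs in a random bipartite graph of density $p$. A successful algorithm orders all reversed arcs one way and all ordinary arcs the other way. Now reverse one more arc. By symmetry, the algorithm is unlikely to treat this arc, and only this one, as ordinary. So it distinguishes an ordinary arc from a reversed one with high confidence. We show that this costs $\Omega(\log(1/p))$ bits per arc. □

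## 5 FASTER DSM-BASED SEARCH

We recall DSM-RLS from Anonymous (2026). It stores a set of learned arcs in a dependency structure matrix (DSM). A *DSM-path* is a directed path of learned forward arcs.

A *DSM-jump* from $i$ to $j>i$ first jumps the vertex $u$ at position $i$ to position $j$. It then considers, from right to left, the passed vertices that $u$ reached by a DSM-path in the parent. Each is jumped directly behind $u$, and this *repair jump* is kept unless it increases the fitness. The case $j<i$ is the mirror image.

Arcs are learned by the *Non-Monotonicity Check* (NMC), which takes $O(1)$ evaluations per vertex pair. We use two of its properties (Anonymous, 2026, Lemma 4.1). It records only arcs of $G$. It records a forward arc $(x,w)$ whenever

$$
\sum_{x<_\pi y<_\pi w} b_{yw}\in\{-1,0\}\qquad\text{or}\qquad\sum_{x<_\pi y<_\pi w} b_{xy}\in\{-1,0\}. \tag{2}
$$

DSM-RLS is RLS with DSM-jumps. It applies the NMC to all pairs at the start and after every selection step.

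We also consider a simplification, *lean DSM-RLS*. It chooses $i$ and $j$ independently, allowing $i=j$, and keeps all repair jumps without evaluating them. After selection, it checks only the pairs containing a vertex at position $j-1$ or $j+1$. An iteration therefore costs $O(n)$ evaluations.

A *multitree* is a DAG with at most one directed path between any two vertices. Oriented forests are examples. Call an arc *open* if no DSM-path leads from its tail to its head. Every back arc is open.

The earlier analysis finds one useful move per iteration. The next lemma, proved in Appendix D, extends its argument to every endpoint of an open arc.

**Lemma 5.1.** *Consider lean DSM-RLS on a DAG, or DSM-RLS on a multitree. For each endpoint $u$ of an open arc, some DSM-jump of $u$ either improves the fitness or causes an open forward arc to be learned.*

**Theorem 5.2.** *Let $G$ have $m\ge1$ arcs, and let $\rho$ be the largest ratio of arcs to vertices in a subgraph of $G$. Lean DSM-RLS orders $G$ in*

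$$O\big(n^2\min\{\sqrt m,\ \rho\log n\}\big)$$

*expected iterations, and hence in $O(n^3\sqrt m)$ expected evaluations. If $G$ is a multitree, the same iteration bound holds for DSM-RLS.*

*Proof.* For lean DSM-RLS, let $\Phi$ be the fitness plus the number of open arcs. A rightward DSM-jump that moves the tail of a learned forward arc also moves its head, if the head is among the passed vertices, and it keeps their order. Leftward jumps are symmetric. Hence DSM-paths persist and $\Phi$ never increases.

For DSM-RLS on a multitree, let $\Phi$ be the fitness plus the number of unlearned arcs. This never increases either. Every unlearned arc is open, as it is the only path between its endpoints.

In both cases $\Phi\le2m$, and there are at least $\Phi/2$ open arcs. These have at least $\max\{\sqrt\Phi,\Phi/(2\rho)\}$ endpoints. By Lemma 5.1, each endpoint supplies a different move that decreases $\Phi$, and each move has probability at least $1/n^2$. The expected number of iterations is thus at most

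$$\sum_{\Phi=1}^{2m}\frac{n^2}{\max\{\sqrt\Phi,\ \Phi/(2\rho)\}}=O\big(n^2\min\{\sqrt m,\ \rho\log n\}\big).\qquad\square$$

**Limitations.** Algorithm 1 fits its model by exhaustive search. The polynomial-time variant is shown to be optimal only for $m\le n^{2-\Omega(1)}$. For the unmodified DSM-RLS, we improve the known bound only on multitrees, because on other DAGs a rejected repair jump can spoil the move used in Lemma 5.1.

## 6 CONCLUSIONS

We determined how much learning can gain in topological ordering. In the worst case, plain RLS needs $2^n$ evaluations up to polynomial factors, while the best possible algorithm needs $\Theta(n^2/\log n)$. The bound $\Theta(q(n,m))$ settles every density. The exact runtime of DSM-RLS on general DAGs, and guarantees for it on cyclic graphs, remain open.

## A FULL PROOFS OF THE BOUNDS FOR RLS

*Proof of Theorem 3.1.* Put $h=n/2-1$ and $B=\binom n{n/2}$. Let $S$ be the set of permutations whose only back arc is $(\ell,r)$. Exactly $n!/(h+1)^2=B(h!)^2$ permutations place $\ell$ after $L$ and $r$ before $R$. Of these, $(h!)^2$ are optimal and the rest form $S$. So $|S|=(B-1)(h!)^2$.

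An accepted jump that leaves $S$ ends in the set $S'$ of permutations with $\ell$ before $r$ and at most one back arc. Deleting a suitable leaf from such a permutation leaves no back arc. Choosing this leaf, its position and the remaining order gives

$$|S'|\le 2h\cdot n\cdot h!\,(h-1)!=2n(h!)^2 .$$

Only a jump of $\ell$ or $r$ can change their relative order. By symmetry of $M$, we get $\sum_{\pi\in S}M(\pi,\sigma)\le2/n$ for every $\sigma\in S'$.

For $\pi\in S$, let $p_t(\pi)$ be the probability that RLS is in $S$ at all times $0,\dots,t$ and is at $\pi$ at time $t$. The transition matrix restricted to $S$ is symmetric, so its column sums are at most $1$. As $p_0(\pi)=1/n!$, induction gives $p_t(\pi)\le1/n!$.

Hence the probability of starting in $S$ and first leaving it in a given step is at most $|S'|(2/n)/n!\le4(h!)^2/n!$. The optimisation time $T$ therefore satisfies

$$\Pr(T>t)\ge(B-1-4t)\frac{(h!)^2}{n!}=\frac{4(B-1-4t)}{n^2B}.$$

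Summing the positive terms over $t\ge0$ gives $\mathrm E(T)\ge(B-1)^2/(2n^2B)=\Omega(2^n/n^{5/2})$. □

*Proof of Theorem 3.2.* We use the path method of Diaconis & Stroock (1991). Let $S$ be the set of permutations with a given positive fitness. Let $P$ be the transition matrix of RLS restricted to $S$, which is symmetric and non-negative. For $g\colon S\to\mathbb R$, extended by zero outside $S$,

$$
\langle g,g-Pg\rangle=\frac12\sum_{\pi,\sigma\in S}M(\pi,\sigma)(g(\pi)-g(\sigma))^2+\sum_{\pi\in S,\ f(\sigma)<f(\pi)}M(\pi,\sigma)g(\pi)^2\ \ge\ \frac{\mathcal D(g)}{2n^2}.
$$

Here $\mathcal D(g)$ is the sum of $(g(\pi)-g(\sigma))^2$ over all $\pi\in S$ and all accepted offspring $\sigma$ of $\pi$.

For each $\pi\in S$, fix a back arc $(v,u)$. Let $U$ consist of $u$ and its descendants in $G$. By acyclicity, $v\notin U$. For $s=1,2,\dots$, jump the $s$-th vertex of $U$ from the right to position $n-s+1$, unless it is already there. It passes only vertices outside $U$, so no back arc is created. The fitness drops at the latest when $u$ passes $v$. Stopping at the first drop gives a path of at most $n$ accepted jumps, with no repeated permutation.

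Each permutation on this path arises from $\pi$ by moving the entries at some set of positions to the end, in order. That permutation and that set determine $\pi$. So every permutation lies on at most $2^n$ of the paths.

Since $g$ vanishes at the end of each path, Cauchy–Schwarz along the paths gives

$$\|g\|^2\le n2^n\mathcal D(g)\le2n^32^n\langle g,g-Pg\rangle.$$

Thus the largest eigenvalue of $P$ is at most $1-\gamma$, where $\gamma=1/(2n^32^n)$. By Perron–Frobenius, this also bounds the operator norm of $P$. From any state of $S$, RLS therefore stays in $S$ for $t$ steps with probability at most $\sqrt{n!}\,(1-\gamma)^t$. It leaves after $O(n\log n/\gamma)$ expected steps, and there are at most $m$ levels to leave. □

## B FULL PROOFS OF THE UPPER BOUNDS IN SECTION 4

We use the Littlewood–Offord inequality of Erdős (1945). A linear combination of $z$ independent fair bits with non-zero real coefficients takes any given value with probability at most $\binom z{\lfloor z/2\rfloor}2^{-z}$. This quantity is at most $(z+1)^{-1/2}$, and it is at most $1/2$ if $z\ge1$.

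*Proof of Lemma 4.1.* Let $b'$ be the analogue of $b$ for the second DAG, and put $g=f-f'$ and $\delta=b-b'$. The pairs with $\delta_{uv}\ne0$ form an undirected graph $H$ with $s$ edges. Let $\Delta$ be its maximum degree.

Choose a maximal set $U$ of non-isolated vertices at pairwise distance at least $3$ in $H$, starting from a vertex of degree $\Delta$. Every non-isolated vertex is within distance $2$ of $U$. Hence $s\le|U|(1+\Delta^2)\Delta/2\le|U|\Delta^3$, and so

$$\max\{|U|,\Delta\}\ge s^{1/4}. \tag{3}$$

Generate $\pi$ by sorting independent uniform keys $\xi_v\in[0,1]$. Obtain $\pi'$ by giving each $u\in U$ a fresh key $\xi'_u$. Given the keys outside $U$, the two permutations are independent and identically distributed. Jensen's inequality gives

$$\Pr(g(\pi)=0)^2\le\Pr(g(\pi)=g(\pi')=0)\le\Pr(g(\pi')=g(\pi)). \tag{4}$$

The neighbourhoods $N_H(u)$ for $u\in U$ are disjoint and avoid $U$. By (1),

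$$g(\pi')-g(\pi)=\sum_{u\in U}\ \sum_{w\in N_H(u)}\operatorname{sgn}(\xi'_u-\xi_u)\,\delta_{uw}\,\chi_w,$$

where $\chi_w$ indicates that $\xi_w$ lies between $\xi_u$ and $\xi'_u$. Given both keys of every $u\in U$, the $\chi_w$ are independent, with mean $\theta_u=|\xi_u-\xi'_u|$ for $w\in N_H(u)$.

We may generate $\chi_w$ as a fair bit with probability $\eta_u=2\min\{\theta_u,1-\theta_u\}$, and as the constant $\mathbf 1[\theta_u>1/2]$ otherwise. Since $\theta_u$ has density $2(1-\theta)$, the variable $\eta_u$ is uniform on $[0,1]$. So the number $Z_u$ of fair bits in $N_H(u)$ is uniform on $\{0,\dots,\deg_H u\}$, independently for different $u$. Put $Z=\sum_uZ_u$.

By the Littlewood–Offord inequality, the right side of (4) is at most $\mathrm E((Z+1)^{-1/2})$. We bound this in two ways.

- The vertex of degree $\Delta$ alone gives the bound $\frac1{\Delta+1}\sum_{z=1}^{\Delta+1}z^{-1/2}\le2/\sqrt\Delta$.
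- The variable $Z$ dominates a $\mathrm{Bin}(|U|,1/2)$ variable, so $\mathrm E(1/(Z+1))\le2/|U|$. Jensen's inequality gives the bound $\sqrt{2/|U|}$.

The right side of (4) is also at most $3/4$, as $\Pr(Z\ge1)\ge1/2$. With (3) we obtain $\Pr(g(\pi)=0)^2\le\min\{3/4,\,2s^{-1/8}\}$. This implies the lemma for small enough $c_0$. □

*Proof of Lemma 4.2.* Another DAG with $m$ arcs has distance $s$ from $G$ for some $1\le s\le2m<n^2$. At most $\binom{\binom n2}{s}2^s\le(en^2/s)^s$ DAGs have distance $s$. By Lemma 4.1, the probability that one of them matches all $\mu$ values is at most $(en^2/s)^s(2s)^{-c_0\mu}$. This is at most $4^{-s}$ if

$$c_0\mu\ge\phi(s):=\Big(\sqrt s\,\ln\frac{4en^2}s\Big)\cdot\frac{\sqrt s}{\ln(2s)}.$$

The first factor increases on $[1,n^2]$. The second increases for $s\ge4$ and is $\Theta(1)$ on $[1,4]$. As $2m\ge4$ and $n^2/m>2$, all $s\le2m$ satisfy

$$\phi(s)=O(\phi(2m))=O\big(m\log(n^2/m)/\log m\big).$$

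For large enough $C$, the failure probability is therefore at most $\sum_{s\ge1}4^{-s}=1/3$. □

*Proof of Theorem 4.3 (a).* Since $q(n,m')=O(q(n,m))$ for $m'\le m$, we may assume that $G$ has exactly $m$ arcs. It has at most $2m$ non-isolated vertices. These fall into different groups with probability at least $1-\binom{2m}2/(8m^2)\ge3/4$. In that case the fitness on group permutations is that of a DAG with $m$ arcs. By Lemma 4.2, each round succeeds with probability at least $1/2$.

A round costs at most $\mu(n',m)+1$ evaluations. If $m\le n$, this is $O(m)$ because $n'\le8m^2$. If $m>n$, then $n'=n$ and $\log m\ge\log n$, so the cost is again $O(q(n,m))$. □

*Proof of Theorem 4.3 (b).* We use Kim (2012, Theorem 1.1) for weights $\pm1$. It concerns a weighted graph with $\hat n$ vertices and at most $\hat m$ edges, where $2\le\hat m\le\hat n^2$. A randomised polynomial-time algorithm finds all edges with $O(\hat m\log\hat n/\log\hat m)$ additive queries, with probability $1-O(\hat m^{-0.02})$.

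Again let $G$ have exactly $m$ arcs. Suppose the grouping succeeds, and let $b$ refer to the DAG on the groups. Take two copies of the groups, and join $x$ in the first to $y$ in the second with weight $b_{xy}$ whenever $b_{xy}\ne0$. This graph has $2m$ edges. An additive query asks for $\sum_{x\in X,y\in Y}b_{xy}$, for two sets $X,Y$ of groups. By (1) and skew-symmetry of $b$, this sum equals

$$f(\langle Y\setminus X,\ X\cap Y,\ X\setminus Y,\ \text{rest}\rangle)-f(\langle X\setminus Y,\ X\cap Y,\ Y\setminus X,\ \text{rest}\rangle),$$

where each block has the same internal order in both permutations.

Replace steps 2.2 and 2.3 by Kim's algorithm. Take $\hat m=2m+O(1)$ large enough for success probability $2/3$, adding $O(1)$ isolated vertices if necessary. One further query per edge gives its sign, and thus the direction of the arc. As $n'\le8m^2$, this takes $O(m)$ evaluations. Abort any round that exceeds its time or query budget. Each round still succeeds with probability at least $1/2$. □

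## C FULL PROOF OF THE BLACK-BOX LOWER BOUND

*Proof of Theorem 4.3 (c).* Fix a sufficiently small constant $\varepsilon>0$. The claim is trivial for bounded $m$, so assume that $m$ is large in terms of $\varepsilon$. Put $\nu=\min\{n,m\}$. Then $\nu^2\ge2m$ and $q(n,m)=m\log(\nu^2/m)/\log\nu$.

Choose disjoint sets $X,Y\subseteq V$ of size $\lfloor\nu/2\rfloor$, and define

$$\Lambda=X\times Y,\qquad N=|\Lambda|,\qquad p=\varepsilon m/N,\qquad k=\lfloor p^{-1/2}\rfloor.$$

We have $\nu^2/8\le N\le\nu^2/4$. It follows that $p\le4\varepsilon$, that $1/p\ge\nu^2/m$, and that $k\le\sqrt{m/\varepsilon}\le m/8\le N/2$.

**Step 1: the instances.** For $z\in\{-1,0,1\}^\Lambda$, the graph $G_z$ has the arc $(x,y)$ if $z_{xy}=1$ and the arc $(y,x)$ if $z_{xy}=-1$. Choose a uniformly random $k$-set $J\subseteq\Lambda$ and set $z_j=-1$ on $J$. Every other entry is independently $1$ with probability $p$, and $0$ otherwise. Let $W$ be the number of entries equal to $1$.

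By Markov's inequality, $\Pr(W>m/2)\le2\varepsilon$. A cycle of length $2s$ is determined by a sequence of $s$ arcs from $J$, and it requires $s$ specified entries to equal $1$. So a cycle exists with probability at most $\sum_{s\ge1}(kp)^s\le2\sqrt p$. Hence $G_z$ is a DAG with at most $m$ arcs with probability at least $7/8$.

Let $Q(\pi)=\{(x,y)\in\Lambda: y<_\pi x\}$. As $z$ has exactly $k$ negative entries,

$$f(\pi)=k+\sum_{j\in Q(\pi)}z_j. \tag{5}$$

Suppose an algorithm has expected optimisation time at most $T$ on all DAGs in the theorem. Stop it after $t=\lceil8T\rceil$ evaluations, and output a best permutation seen. By Markov's inequality and averaging, we can fix its randomness so that the output is a topological ordering of $G_z$ with probability at least $(7/8)^2>3/4$.

We run this deterministic procedure on *every* $z\in\{-1,0,1\}^\Lambda$ by answering with the right side of (5). If the procedure is undefined on some sequence of answers, it stops and outputs a fixed permutation.

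**Step 2: reversing one more arc.** Given $J$, choose $i$ uniformly from $\Lambda\setminus J$, independently of the remaining entries. Let $z^+$ and $z^-$ arise from $z$ by setting entry $i$ to $1$ and to $-1$, respectively. Let $\mathcal E$ be the event that the output $\hat\pi$ satisfies $J\subseteq Q(\hat\pi)$ and $i\notin Q(\hat\pi)$. We claim that

$$\Pr(\mathcal E\text{ on input }z^+)\ge\tfrac12,\qquad\Pr(\mathcal E\text{ on input }z^-)\le\tfrac1{k+1}\le\sqrt p. \tag{6}$$

The law of $z^+$ has density $W/\mathrm E(W)$ with respect to the law of $z$. The variable $W$ is binomial with mean at least $\varepsilon m/2$. So the two laws have total variation distance

$$\tfrac12\,\mathrm E\,\big|W/\mathrm E(W)-1\big|\le\tfrac12\,\mathrm E(W)^{-1/2}\le\tfrac14.$$

On input $z^+$, the output is thus a topological ordering of $G_{z^+}$ with probability at least $1/2$. This implies $\mathcal E$.

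For the second inequality, condition on $z^-$. This fixes $\hat\pi$, and $i$ is uniform among the $k+1$ negative entries of $z^-$. The event $\mathcal E$ says that $i$ is the only one of them outside $Q(\hat\pi)$. That holds for at most one choice of $i$, which proves (6).

**Step 3: a transcript with product structure.** Draw independent uniform labels $c_j\in\{1,2\}$ for $j\in\Lambda$. Define $\alpha,\beta\in\{0,1\}^\Lambda$ by

$$(\alpha_j,\beta_j)=\begin{cases}(1,1)&\text{if } j\in J,\\(1-z_j,\,0)&\text{if } j\notin J\text{ and } c_j=1,\\(0,\,1-z_j)&\text{if } j\notin J\text{ and } c_j=2.\end{cases}$$

Then $z=\mathbf 1-\alpha-\beta$.

For arbitrary $\alpha,\beta\in\{0,1\}^\Lambda$, run the procedure on $\mathbf 1-\alpha-\beta$. Let the *transcript* $\tau$ list the two sums $\sum_{j\in Q(\pi)}\alpha_j$ and $\sum_{j\in Q(\pi)}\beta_j$ for each evaluated $\pi$. The transcript determines all queries and the output. Its entropy is at most $2t\ln(N+1)$.

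Let $\omega$ consist of $i$, $J$ and all labels other than $c_i$. Given $J$ and all labels, the $N-k$ entries of $z$ outside $J$ are independent. Mutual information is superadditive for independent variables, so

$$2t\ln(N+1)\ge(N-k)\,\mathrm I(z_i;\tau\mid\omega,c_i). \tag{7}$$

Fix $\omega$. For $r,s\in\{0,1\}$, let $P_{rs}$ be the law of $\tau$ when $(\alpha_i,\beta_i)$ is overwritten by $(r,s)$. Thus $P_{00}$ describes the input $z^+$, and $P_{11}$ describes $z^-$.

Outside coordinate $i$, the vectors $\alpha$ and $\beta$ are independent, because they depend on disjoint sets of entries of $z$. A given transcript occurs exactly when $\alpha$ has its recorded sums and $\beta$ has its recorded sums. Hence there are non-negative functions $\varphi_0,\varphi_1,\psi_0,\psi_1$ with

$$P_{rs}(\tau)=\varphi_r(\tau)\,\psi_s(\tau). \tag{8}$$

**Step 4: the information per arc.** Given $\omega$, the law of $\tau$ is $R_1=pP_{00}+(1-p)P_{10}$ if $c_i=1$, and $R_2=pP_{00}+(1-p)P_{01}$ if $c_i=2$. Define the probability distribution

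$$R=p^2P_{00}+p(1-p)(P_{01}+P_{10})+(1-p)^2P_{11}.$$

By (8), $R_1R_2=P_{00}R$ pointwise. Write the mutual information as an average of Kullback–Leibler divergences, and keep only the terms with $z_i=1$. This gives

$$\mathrm I(z_i;\tau\mid\omega,c_i)\ge\frac p2\,\mathrm E_\omega\big(\mathrm{KL}(P_{00}\|R_1)+\mathrm{KL}(P_{00}\|R_2)\big)=\frac p2\,\mathrm E_\omega\big(\mathrm{KL}(P_{00}\|R)\big). \tag{9}$$

The last expectation is the divergence between two joint laws of $(\omega,\tau)$, and $\mathcal E$ is determined by $(\omega,\tau)$. By (6), $\mathcal E$ has probability at least $1/2$ under the first law. Under the second it has probability at most $2p+\sqrt p\le3\sqrt p$. For small $\varepsilon$, the data processing inequality gives

$$\mathrm E_\omega\big(\mathrm{KL}(P_{00}\|R)\big)\ge\frac12\ln\frac1{3\sqrt p}-\ln2\ge\frac18\ln\frac1p.$$

Combining this with (7) and (9),

$$2t\ln(N+1)\ge\frac{(N-k)p}{16}\ln\frac1p\ge\frac{\varepsilon m}{32}\ln\frac{\nu^2}m.$$

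Since $\ln(N+1)=O(\log\nu)$ and $t\le9T$, we conclude that $T=\Omega(q(n,m))$. □

## D OMITTED PROOF OF SECTION 5

*Proof of Lemma 5.1.* By symmetry, let $u$ be the left endpoint of the open arc. Let $K$ consist of $u$ and all vertices that $u$ reaches by a DSM-path. The other endpoint is not in $K$. For a forward arc this is the definition of open, and for a back arc it follows from acyclicity.

So there is a leftmost vertex $w\notin K$ that has a neighbour in $K$ to its left. Put

$$K'=\{x\in K:x<_\pi w\},\qquad d=\sum_{x\in K'}b_{xw}.$$

Consider a rightward DSM-jump of $u$ whose destination is at most the position of $w$. As long as earlier repairs were kept, the repair of a vertex $x$ moves it over $u$ and over vertices outside $K$ that lay to its right. There is no arc $(x,u)$, by acyclicity. Among the other vertices passed, only $w$ can be adjacent to $x$.

*Case 1: $d<0$.* Jump $u$ to the position of $w$. If all repairs are kept, the fitness changes by $d$, by (1). This settles the lean algorithm.

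For DSM-RLS on a multitree, note that $d<0$ gives an arc $(w,y)$ with $y\in K'$. An arc $(x,w)$ with $x\in K'$ would then give a directed walk from $u$ through $w$ to $y$. This is a cycle if $y=u$, and otherwise a second path besides the DSM-path to $y$. So no such arc exists. Hence no repair creates a back arc, and all repairs are kept.

*Case 2: $d\ge0$.* Jump $u$ to the position $j$ directly before $w$. No repair creates a back arc, so both algorithms keep all repairs. The fitness is unchanged and the offspring is accepted. In it, $K'$ forms a block directly before $w$.

Read this block from right to left and add up the values $b_{xw}$. Some term equals $+1$, because $d\ge0$ and $w$ has a neighbour in $K'$. After the last such term, the running sum is at least $d\ge0$. So there is a first term $b_{xw}=+1$ after which the sum is non-negative. The sum cannot have been positive earlier, so just before this term it is $-1$ or $0$.

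Both algorithms check the pair $x,w$, since $w$ is at position $j+1$. By (2), they learn $(x,w)$. This arc was open, because $x\in K$ and $w\notin K$.

If $u$ is already at position $j$, the move has $i=j$, which the lean algorithm allows. For DSM-RLS this cannot occur in Case 2, as the preceding check would already have recorded $(u,w)$. □
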